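# Almost Everywhere Asymptotic Normality of Linear Combinations of Rough Functions of Order Statistics

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\xi_1,\dots,\xi_N$ be independent uniform $(0,1)$ rv's with order statistics $\xi_{N1}\le\dots\le\xi_{NN}$. Let $Q$ be the inverse of a df $F$, and put $X_{Ni}=\theta+Q(\xi_{Ni})$. For a measurable function $g$ and a locally integrable score function $J$ on $(0,1)$ we study

$$T_N=N^{-1}\sum_{i=1}^N c_{Ni}\,g(X_{Ni}),\qquad c_{Ni}=N\int_{((i-1)/N,\,i/N]\cap I_N}J\,dt,$$

where $I_N=[1/(2N),1-1/(2N)]$. Neither $J$ nor $g$ need be positive, continuous anywhere, or of bounded variation. Put

$$G(t,y)=J(t)\,g(y+Q(t)),\qquad \mu(\theta)=\int_0^1G(t,\theta)\,dt .$$

We assume throughout:

(C1) $F$ has a log-concave density.

(C2) $\iint G(t,y)^2w(y)\,dt\,dy<\infty$, where $w(y)=(1+|y|)^{-r}$ for some $r\ge0$.

**Remark.** A non-decreasing transformation of the observations can be absorbed into $g$. Taking $F$ extreme-value or logistic, we obtain the proportional hazards or proportional odds family through any given df. So (C1) restricts only the way in which $\theta$ acts.

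The formal influence function of $T_N$ is $K(t,\theta)=\int^tJ(u)\,dg(\theta+Q(u))$, centered. For rough $J$ and $g$ we define it as the solution in $L^2(dt\times w\,dy)$, in the sense of distributions, of

$$\partial_tK=Q'(t)\,\partial_yG \tag{1.1}$$

with $\int_0^1K\,dt=0$. Put

$$\sigma^2(\theta)=\int_0^1K(t,\theta)^2dt,\qquad A_N=N^{-1}\sum_{i=1}^N K(\xi_i,\theta).$$

We write $\int\sigma^2w=\infty$ if there is no such solution. For smooth $g$, $\sigma^2$ is the usual asymptotic variance, as in Shorack [13].

The classical theorems supplement $\sigma^2<\infty$ with smoothness conditions on $J$ or $g$. Some supplement is needed at a particular $\theta$: a trimmed mean can have variance of order $1/N$ and a non-normal limit [17]. We show that such failures are exceptional. Under (C1) and (C2) the results are as follows.

(I) *The rate implies the limit law.* Let $J$ vanish near 0 and 1. Then at almost every $\theta$ for which $\operatorname{Var}_\theta T_N=O(1/N)$, the rv $N^{1/2}(T_N-\mu(\theta))$ is asymptotically linear and normal (Theorem 5.1).

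(II) *The variance formula suffices.* With no trimming, $\int N\operatorname{Var}_\theta T_N\,w\,d\theta\to\int\sigma^2w\,d\theta$, whether the limit is finite or not. If it is finite, $N^{1/2}(T_N-ET_N)$ is asymptotically $N(0,\sigma^2(\theta))$ in $\theta$-measure. If $G^2+K^2$ is integrable with an extra $\log\log$ factor, this holds for almost every $\theta$ (Theorems 4.2 and 4.3).

(III) *Second moments are the threshold.* Statement (I) fails, even for bounded continuous $J$ and $g$, if $N^{1/2}(T_N-ET_N)$ is only assumed bounded in every $L^p$ with $p<2$ (Theorem 6.1).

Normal limits are allowed to have variance zero. Sections 2 and 3 contain the inequalities on which the results rest. Section 7 gives an application, and Section 8 discusses earlier work.

**2. The basic inequality.** Let $V_N(t)=\xi_{N,\lceil Nt\rceil}$ and $R_N(t)=Q(V_N(t))-Q(t)$. Then $T_N=T_N[G]$, where

$$T_N[G]=\int_{I_N}G(t,\theta+R_N(t))\,dt .$$

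In Sections 2–5, $G$ need not be a product.

Write $\bar t=\min(t,1-t)$, $\phi=1/Q'$ and $s_N(t)=Q'(t)(\bar t/N)^{1/2}$. By (C1), $\phi$ is concave. Hence

$$\frac{\phi(u)}{\phi(t)}\ \text{ lies between }\ \frac ut\ \text{ and }\ \frac{1-u}{1-t},\qquad |\phi'(t)|\le\phi(t)/\bar t. \tag{2.1}$$

Positive constants $C,c$ are absolute in this section. Later they may depend on $F$ and $r$; thus $Q'(t)\le C/\bar t$, and $s_N\le C$ on $I_N$.

**Lemma 2.1.** *For $t\in I_N$ the density of $R_N(t)/s_N(t)$ is at most $Ce^{-c|y|}$.*

**Proof.** We use only that $V=V_N(t)=\xi_{Ni}$ with $|i-Nt|\le1$, so by symmetry we may take $t\le\frac12$. If $b$ is the beta density of $V$, then $b(u)$ and $ub(u)/t$ are at most $C(N/t)^{1/2}$. By (2.1) the density in question is therefore bounded. Also by (2.1),

$$|R_N(t)|\le Q'(t)\Big(t\Big|\log\frac Vt\Big|+\Big|\log\frac{1-V}{1-t}\Big|\Big).$$

Rényi's representations of $-\log V$ and $-\log(1-V)$ as sums of independent exponential rv's now give $ER_N(t)^2\le Cs_N(t)^2$. Finally, the density of an order statistic from $F$ is log-concave. A log-concave density with bounded supremum and second moment obeys the stated bound. □

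In particular, $T_N[G]$ has finite variance for every $\theta$, and it is unaffected by changing $G$ on a null set.

Let $\Gamma_j$ be the partial sums of independent standard exponential rv's, and let $S(v)=\Gamma_{\lceil v\rceil}-v$. For an integer $n\ge16$ put

$$|A|_n^2=n^{-1/2}\int_n^{4n}\!\!\int A(v,x)^2e^{-2|x|/\sqrt n}\,dx\,dv .$$

**Lemma 2.2.** *Suppose that $P,M,\partial_xM,M_1,M_2,M_3$ are square integrable, with compact support in $(n,4n)\times\mathbb R$, and that*

$$P=\partial_v(M+M_1)+\partial_xM_2+n^{-1/2}M_3$$

*in the sense of distributions. Then*

$$E\Big(\int P(v,S(v))\,dv\Big)^2\le C\Big(|P|_n^2+|\partial_xM|_n^2+n^{-1}|M|_n^2+\sum_{l=1}^3|M_l|_n^2\Big).$$

**Proof.** Split $P$ into two parts, supported in $x\ge-\sqrt n$ and in $x\le\sqrt n$, by a smooth partition of unity in $x/\sqrt n$. This preserves the form of the representation, and it increases the right side by at most a constant factor. So we may assume that $e^{-2ax}\le Ce^{-2|x|/\sqrt n}$ on the supports, where $a$ is one of $\pm n^{-1/2}$.

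The process $Y(x)=\int P(v,x+S(v)-S(n))\,dv$ is independent of $S(n)$, whose density is at most $Cn^{-1/2}e^{-2ax}$. Put $\hat A(\zeta)=\int A(x)e^{-\zeta x}dx$ for $\zeta=a+i\eta$. By Plancherel's theorem,

$$EY(S(n))^2\le Cn^{-1/2}\int E|\hat Y(\zeta)|^2d\eta .$$

It therefore suffices to prove, for each $\zeta$, that

$$E|\hat Y|^2\le C\int\Big(|\hat P|^2+|\zeta\hat M|^2+\sum_l|\hat M_l|^2\Big)dv. \tag{2.2}$$

With $Z_j=e^{\zeta(S(j)-S(n))}$ we have

$$\hat Y=\sum_{n<j\le4n}Z_j\int_{j-1}^j\hat P(v)e^{\zeta(j-v)}dv .$$

Let $\omega=\min(|\zeta|,1)$ and $q=Ee^{\zeta(\Gamma_1-1)}=e^{-\zeta}/(1-\zeta)$. Then $|1-q|\le C\omega^2$ and $|q|\le e^{1/n}(1+\eta^2/2)^{-1/2}$. Hence $|q|^j\le Ce^{-c\omega^2j}$ for $j\le3n$. Since $E|Z_j|^2\le C$, the martingale differences $d_j=Z_j-qZ_{j-1}$ satisfy $E|d_j|^2\le C\omega^2$.

Now $Z_j=q^{j-n}+\sum_{n<l\le j}q^{j-l}d_l$. Orthogonality and Young's convolution inequality give, for any constants $b_j$,

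$$E\Big|\sum b_jZ_j\Big|^2\le C\omega^{-2}\sum|b_j|^2. \tag{2.3}$$

As $Z_{j+1}-Z_j=d_{j+1}-(1-q)Z_j$, it follows that

$$E\Big|\sum b_j(Z_{j+1}-Z_j)\Big|^2\le C\omega^{2}\sum|b_j|^2. \tag{2.4}$$

For $|\zeta|\ge1$, (2.3) proves (2.2). Let $|\zeta|<1$. By (2.3), replacing $e^{\zeta(j-v)}$ by 1 costs at most $C\int|\hat P|^2$. Write $\hat P=m'+m_0$, where $m=\hat M+\hat M_1$ and $|m_0|\le|\zeta|(|\hat M_2|+|\hat M_3|)$. The contribution of $m_0$ is controlled by (2.3). That of $m'$ equals $-\sum m(j)(Z_{j+1}-Z_j)$. It is controlled by (2.4), because $\sum|m(j)|^2\le2\int(|m|^2+|m'|^2)$ and $m'=\hat P-m_0$. □

The *block* with center $\tau\in(0,1)$ is $B=\{t:|t-\tau|<\bar\tau/2\}$. With $s=s_N(\tau)$ and a sufficiently small absolute constant $c_0>0$, let

$$\|A\|_B^2=\int_B\int A(t,\theta+sy)^2e^{-c_0|y|}\,dy\,dt .$$

**Lemma 2.3.** *Let $N\bar\tau\ge32$. Suppose that*

$$G=\partial_tM+N^{-1}\big(\partial_tM_1+Q'(\tau)\partial_yM_2\big)+(N\bar\tau)^{-1/2}M_3, \tag{2.5}$$

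*where all the functions vanish for $t$ outside a compact subset of $B$. Then*

$$N\,ET_N[G]^2\le C\Big(\|G\|_B^2+Q'(\tau)^2\big(\|\partial_yM\|_B^2+s^{-2}\|M\|_B^2\big)+\sum_{l=1}^3\|M_l\|_B^2\Big).$$

**Proof.** By reflection, translation and scaling we may take $\tau\le\frac12$, $\theta=0$ and $Q'(\tau)=1$. Then $\tau/s=(N\tau)^{1/2}$.

Let $\chi$ be a smooth function of $y/\tau$, equal to 1 for $|y|\le\tau/20$ and to 0 for $|y|\ge\tau/10$. Schwarz's inequality and Lemma 2.1 give

$$N\,ET_N[(1-\chi)G]^2\le CN\tau e^{-c\sqrt{N\tau}}\|G\|_B^2 .$$

Multiplication by $\chi$ preserves the form of (2.5) and, up to a constant, the bounds. So we may assume that everything vanishes for $|y|\ge\tau/10$.

Substitute $y=Q(t+z)-Q(t)$, and mark functions of $(t,z)$ by a tilde. On the supports, $t+z\in(\tau/4,7\tau/4)$. There $\frac12\le Q'\le4$ and $|\phi'|\le C/\tau$. Under the substitution, $\partial_y$ becomes $\phi(t+z)\partial_z$ and $\partial_t$ becomes $\partial_t-b\,\partial_z$, where

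$$b=1-\phi(t+z)/\phi(t),\qquad |b|\le C|z|/\tau,\qquad|\partial_zb|\le C/\tau .$$

The coefficients are Lipschitz, so these rules apply to derivatives of $L^2$ functions. With $\phi,\phi'$ evaluated at $t+z$, we get

$$\tilde G=\partial_t\tilde M+N^{-1}\big(\partial_t\tilde M_1+\partial_z(\phi\tilde M_2-b\tilde M_1)\big)+(N\tau)^{-1/2}M_3^*,$$

$$M_3^*=\tilde M_3-(N\tau)^{1/2}b\,\partial_z\tilde M+(\tau/N)^{1/2}\big(\tilde M_1\partial_zb-\phi'\tilde M_2\big).$$

Now $T_N[G]=\int\tilde G(t,V_N(t)-t)\,dt$ depends only on the first $m\le7N/8$ order statistics. The ratio of the density of $(N\xi_{Ni})_{i\le m}$ to that of $(\Gamma_i)_{i\le m}$ is at most

$$\frac{N!}{(N-m)!\,N^m}(1-m/N)^{N-m}e^m\le C .$$

Apply Lemma 2.2 with $n=\lfloor N\tau/2\rfloor$, $v=Nt$, $x=Nz$, and with $N\tilde M$ in the role of $M$. The factor $(N\tau)^{1/2}|b|\le C|z|/s$ is absorbed by taking $c_0$ small. □

**3. A bound for the variance.** For $j\ge0$ let $B_{-j}$ and $B_j$ be the blocks with centers $\tau_{-j}=2^{-j-1}$ and $\tau_j=1-2^{-j-1}$. Fix a smooth partition of unity $\{\chi_j\}$ on $(0,1)$, with $\chi_j$ compactly supported in $B_j$ and $|\chi_j'|\le C/\bar\tau_j$. For a sufficiently small absolute $c_1>0$ put

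$$\langle A\rangle_{Nj}^2=\int_{B_j\cap I_N}\int A(t,\theta+s_N(t)y)^2e^{-c_1|y|}\,dy\,dt .$$

On $B_j$, $s_N(t)$ is comparable to $s_N(\tau_j)$. So $\|A\|_{B_j}\le C\langle A\rangle_{Nj}$ when $N\bar\tau_j\ge32$.

**Theorem 3.1.** *Let $K$ be any locally square integrable solution of (1.1), centered or not. For all $N$ and $\theta$,*

$$N\operatorname{Var}_\theta T_N[G]\le C\sum_j\big(\langle G\rangle_{Nj}^2+\langle K\rangle_{Nj}^2\big).$$

**Proof.** A bounded number of blocks with $N\bar\tau_j<32$ meet $I_N$. For these, Schwarz's inequality and Lemma 2.1 give

$$N\,ET_N[\chi_jG]^2\le C\langle G\rangle_{Nj}^2. \tag{3.1}$$

Consider a block $B=B_j$ with center $\tau$ and $N\bar\tau\ge32$. Fix a smooth probability density $\psi$ supported in $(-1,1)$, and write $\bar A(t)=\int A(t,\theta+sy)\psi(y)\,dy$. Define

$$k(t,y)=\phi(t)K(t,y)-\int_\tau^t\phi'(u)K(u,y)\,du .$$

Then $\partial_tk=\partial_yG$, and $Q'(\tau)\|k\|_B\le C\|K\|_B$ by (2.1). Let $M_0$ be the primitive of $k$ in $y$ for which $\bar M_0=0$. The Poincaré inequality for the double exponential law gives $\|M_0\|_B\le Cs\|k\|_B$. Moreover $\partial_tM_0=G-\bar G$, since the two sides have the same $y$-derivative and both have $\psi$-average zero. Therefore

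$$\chi_j(G-\bar G)=\partial_t(\chi_jM_0)-\chi_j'M_0 .$$

This is (2.5) with $M_1=M_2=0$ and $|M_3|\le CQ'(\tau)|M_0|/s$. Hence

$$N\,ET_N[\chi_j(G-\bar G)]^2\le C\big(\langle G\rangle_{Nj}^2+\langle K\rangle_{Nj}^2\big). \tag{3.2}$$

The term $T_N[\chi_j\bar G]$ is not random.

It remains to add the blocks. The order statistics form a Markov chain. For $a<b$ the maximal correlation of $\xi_{Na}$ and $\xi_{Nb}$ is $[a(N+1-b)/(b(N+1-a))]^{1/2}$; see [19]. So for blocks of the second kind, $T_N[\chi_jG]$ and $T_N[\chi_lG]$ have correlation at most $C2^{-|j-l|/2}$ in absolute value. The variance of their sum is thus at most $C$ times the sum of their variances. □

**4. Limiting distribution of $T_N$.** We begin with a criterion at a single $\theta$. Write $G_y=G(\cdot,y)$ and $K_y=K(\cdot,y)$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. Put

$$\delta_{Nj}(\theta)=\langle G-G_\theta\rangle_{Nj}^2+\langle K-K_\theta\rangle_{Nj}^2 .$$

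**Theorem 4.1.** *Suppose that $K$ exists and that $\|G_\theta\|$ and $\|K_\theta\|$ are finite, with $K_\theta$ centered. If $\sum_j\delta_{Nj}(\theta)\to0$, then*

$$N\operatorname{Var}_\theta(T_N-A_N)\to0, \tag{4.1}$$

*and so $N^{1/2}(T_N-ET_N)$ is asymptotically $N(0,\sigma^2(\theta))$. If $\sum_j\delta_{Nj}(\theta)^{1/2}\to0$ and $\sum_j\|K_\theta1_{B_j}\|<\infty$, then*

$$N\,E_\theta\big(T_N-\mu(\theta)-A_N\big)^2\to0. \tag{4.2}$$

**Proof.** Let $\kappa$ be smooth, with $\kappa'$ compactly supported in $(0,1)$. The pair

$$G^*=G-G_\theta-(y-\theta)\phi\kappa',\qquad K^*=K-\kappa$$

satisfies (1.1). On the support of $\kappa'$ we have $|\phi R_N-(V_N-t)|\le C_\kappa(V_N-t)^2(1+|R_N|)$. Also $N^{-1}\sum\kappa(\xi_i)=\int\kappa(V_N)\,dt$. By Taylor's formula,

$$T_N[(y-\theta)\phi\kappa']=N^{-1}\sum\kappa(\xi_i)-\int\kappa\,dt+O_{L^2}(1/N). \tag{4.3}$$

Theorem 3.1, applied to $G^*$, now gives

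$$N\operatorname{Var}_\theta(T_N-A_N)\le C\sum_j\delta_{Nj}(\theta)+C\inf_\kappa\big(\|K_\theta-\kappa\|^2+C_\kappa/N\big), \tag{4.4}$$

where $C_\kappa=0$ for $\kappa=0$. The infimum is at most $\sigma^2(\theta)$ and tends to 0. This proves (4.1).

For (4.2) we must bound the bias. Use the notation of the preceding proof for $G^*,K^*$. The function $y\mapsto\int\chi_jG^*(t,y)\,dt$ has an absolutely continuous version, with derivative $-\int\chi_j'k\,dt$. This version vanishes at $\theta$, since $\delta_{Nj}\to0$. Thus

$$\Big|\int\chi_j\overline{G^*}\,dt\Big|\le Cs\,\bar\tau^{-1/2}\|k\|_B\le CN^{-1/2}\langle K^*\rangle_{Nj}.$$

With (3.1) and (3.2), this gives $N^{1/2}|ET_N[G^*]|\le C\sum_j(\langle G^*\rangle_{Nj}+\langle K^*\rangle_{Nj})$. The integral of $|G_\theta|$ outside $I_N$ is $o(N^{-1/2})$ by Schwarz's inequality. Using (4.3) we obtain

$$\limsup N^{1/2}|ET_N-\mu(\theta)|\le C\sum_j\|(K_\theta-\kappa)1_{B_j}\|.$$

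The right side can be made arbitrarily small. □

**Theorem 4.2.** *Under (C1) and (C2),*

$$\lim_{N\to\infty}\int N\operatorname{Var}_\theta T_N\;w(\theta)\,d\theta=\int\sigma^2w\,d\theta\quad\text{in }[0,\infty].$$

*If the limit is finite, then $\int N\operatorname{Var}_\theta(T_N-A_N)\,w\,d\theta\to0$. In that case the Prokhorov distance between the law of $N^{1/2}(T_N-ET_N)$ and $N(0,\sigma^2(\theta))$ tends to 0 in measure on bounded sets of $\theta$.*

**Proof.** Suppose $\int\sigma^2w<\infty$. Translation by $y$ is strongly continuous on $L^2(w)$, with squared norm at most $(1+|y|)^r$. Also $s_N(t)\to0$ for each $t$, and $s_N\le C$ on $I_N$. Dominated convergence gives $\int\sum_j\delta_{Nj}\,w\,d\theta\to0$. Integrating (4.4) yields all the assertions in this case.

Conversely, suppose that the integrals have a finite limit inferior $L$. Put $G^\epsilon(t,y)=\int G(t,y+\epsilon x)\psi(x)\,dx$. Since $Q'\le C/\bar t$, Hardy's inequality shows that $\int_{1/2}^tQ'\partial_yG^\epsilon\,du$ lies in $L^2(dt\times w\,dy)$. So $G^\epsilon$ has an influence function $K^\epsilon$, and the first part applies to it.

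Now $T_N[G^\epsilon]$ at $\theta$ is an average of $T_N[G]$ over parameter values within $\epsilon$ of $\theta$. By convexity of the variance, $\iint(K^\epsilon)^2w\le(1+\epsilon)^rL$. A weak limit point of $K^\epsilon$ as $\epsilon\to0$ is centered and solves (1.1). Hence $\int\sigma^2w<\infty$. □

Let $a_j(y)=\int_{B_j}(G^2+K^2)(t,y)\,dt$ and $m_j=\int a_jw\,dy$.

**Theorem 4.3.** *Suppose that (C1) holds, that $K$ exists, and that*

(C3) $\displaystyle\iint(G^2+K^2)\,\log\log(9/\bar t)\;w(y)\,dt\,dy<\infty$.

*Then (4.1) holds for almost every $\theta$. If $\sum m_j^{1/2}<\infty$, then (4.2) holds for almost every $\theta$. If $G$ vanishes for $t$ near 0 and 1, both conditions follow from (C2) and $\int\sigma^2w<\infty$.*

**Proof.** By Lebesgue's differentiation theorem for Hilbert-valued functions, for almost every $\theta$ we have $\delta_{Nj}(\theta)\to0$ for each $j$. Also $\delta_{Nj}\le Ca_j^*$, where

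$$a_j^*(\theta)=a_j(\theta)+\sup_{0<s\le C}\int a_j(\theta+sy)e^{-c|y|}dy .$$

On a bounded interval $\Theta$, the Hardy–Littlewood inequality shows that $\{a_j^*>x\}$ has measure at most $C_\Theta m_j/x$. Consequently

$$\int_\Theta\min(a_j^*,1)\le C_\Theta m_j\big(1+\log^+(1/m_j)\big),\qquad\int_\Theta(a_j^*)^{1/2}\le C_\Theta m_j^{1/2}.$$

Condition (C3) says that $\sum m_j\log(2+|j|)<\infty$. Treating separately the $j$ with $m_j\le(2+|j|)^{-3}$, we see that the first bounds are summable. Thus $\sum a_j^*<\infty$ a.e. Similarly $\sum(a_j^*)^{1/2}<\infty$ a.e. under the second condition. Dominated convergence in $j$ verifies the hypotheses of Theorem 4.1.

If $G$ vanishes near the ends, then $K$ is constant in $t$ there, and $m_j=O(2^{-|j|})$. □

**5. Variance of order $1/N$.** We now assume nothing about the existence of $K$.

**Theorem 5.1.** *Suppose that (C1) and (C2) hold and that $J$ vanishes near 0 and 1. Then for almost every $\theta$ exactly one of the following occurs.*

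(a) $\limsup N\operatorname{Var}_\theta T_N=\infty$.

(b) *There is a centered $K_\theta\in L^2(0,1)$ such that*

$$N\,E_\theta\Big(T_N-\mu(\theta)-N^{-1}\sum K_\theta(\xi_i)\Big)^2\to0 .$$

*In case (b), $N^{1/2}(T_N-\mu(\theta))$ is asymptotically $N(0,\|K_\theta\|^2)$.*

Clearly (b) excludes (a). Up to a null set, the set where (a) fails is a countable union of compact sets $D$ with two properties. First, every $\theta\in D$ is a Lebesgue point of $y\mapsto G_y\in L^2(0,1)$. Second, for all $\theta\in D$, all $N$ and all $0<\ell\le1$,

$$N\operatorname{Var}_\theta T_N\le C,\qquad\|G_\theta\|\le C,\qquad\int_{\theta-\ell}^{\theta+\ell}\|G_y\|^2dy\le C\ell. \tag{5.1}$$

Fix such a $D$. Let $I$ be an open interval, with closure in $(0,1)$, containing all blocks that meet the support of $J$. Constants may now depend on $D$ and $I$. The next lemma recovers from (5.1) a representation of the kind required by Lemma 2.3.

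**Lemma 5.1.** *There is $\ell_0>0$ such that, for $\theta\in D$ and $\ell\le\ell_0$, on the rectangle $I\times(\theta-\ell,\theta+\ell)$ we have*

$$G-G_\theta=\partial_tM+\ell^2(\partial_tM_1+\partial_yM_2)+\ell M_3, \tag{5.2}$$

$$\iint\Big(\ell^{-2}M^2+(\partial_yM)^2+\sum_{l=1}^3M_l^2\Big)\,dt\,dy\le C\ell. \tag{5.3}$$

**Proof.** Take $N=\lceil\ell^{-2}\rceil$. Put

$$H(t,u)=G(t,\theta+Q(u)-Q(t)),\qquad h_i(u)=\int_{(i-1)/N}^{i/N}H(t,u)\,dt,$$

so that $T_N=\sum h_i(\xi_{Ni})$. Let $n(u)$ count the $\xi_i\le u$, and let

$$v_i(u)=E\Big[\sum_{j>i}h_j(\xi_{Nj})\Bigm|n(u)=i\Big].$$

Conditioning on $\xi_{N,i+1}$ gives

$$v_i(u)=(N-i)(1-u)^{i-N}\int_u^1(h_{i+1}+v_{i+1})(x)(1-x)^{N-i-1}dx .$$

So $v_i$ is locally absolutely continuous, and

$$h_{i+1}+v_{i+1}-v_i=-\frac{1-u}{N-i}\,v_i'. \tag{5.4}$$

The left side, evaluated at $\xi_{N,i+1}$, is the jump at that point of the martingale $u\mapsto E[T_N\mid n(x),\,x\le u]$. The density of $\xi_{N,i+1}$ is $(N-i)(1-u)^{-1}P(n(u)=i)$. The variance of $T_N$ is at least the expected sum of the squared jumps, so

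$$\operatorname{Var}_\theta T_N\ge\sum_{i<N}\int v_i'(u)^2\,\frac{1-u}{N-i}\,P(n(u)=i)\,du .$$

If $i/N$ is within $1/N$ of $I$ and $|u-i/N|\le C\ell$, then $P(n(u)=i)\ge cN^{-1/2}$. Summing over these $i$ and using (5.1),

$$N^{-1}\sum_i\int_{|u-i/N|\le C\ell}v_i'(u)^2\,du\le C\ell. \tag{5.5}$$

For $t=(i+\alpha)/N$ with $0\le\alpha\le1$, define

$$v=(1-\alpha)v_i+\alpha v_{i+1},\qquad p=\tfrac12\big[(1-\alpha^2)v_i'+\alpha^2v_{i+1}'\big]+N\int_{i/N}^t\big(H(x,u)-Nh_{i+1}(u)\big)dx .$$

Both are continuous in $t$ across the points $i/N$. From (5.4),

$$H=-(\partial_t+\partial_u)v+N^{-1}\partial_tp+\Big(1-\frac{N(1-u)}{N-i}\Big)v_i' .$$

On the strip $t\in I$, $|u-t|\le C\ell$, the last coefficient is $O(\ell)$. By (5.1) and (5.5), the squares of $\partial_uv$, $p$ and $v_i'$ have integrals $O(\ell)$ over this strip.

Pass to the variable $y=\theta+Q(u)-Q(t)$. Then $\partial_t$ becomes $\partial_t-Q'(t)\partial_y$, and $\partial_t+\partial_u$ becomes $\partial_t+(Q'(u)-Q'(t))\partial_y$, where $Q'(u)-Q'(t)=O(\ell)$. Thus $G$ itself has the form of the right side of (5.2), with

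$$M=-v,\qquad M_1=p/(N\ell^2),\qquad M_2=-Q'(t)M_1 .$$

All the bounds in (5.3) hold except the one on $\ell^{-2}M^2$.

Let $G^{(\ell)}=\int G_{\theta+\ell y}\psi(y)\,dy$, and subtract the corresponding average from each term. The average of $\ell^2\partial_yM_2$ is integrated by parts and joins $\ell M_3$. By Poincaré's inequality, $G-G^{(\ell)}$ has a representation satisfying all of (5.3).

Average this representation in the same way at scale $\ell/2$. We find that $G^{(\ell/2)}-G^{(\ell)}=m'+m_0$ on $I$, with $m$ and $m_0$ of norm $O(\ell)$ in $L^2(I)$. Summing over the scales $\ell,\ell/2,\ell/4,\dots$ gives the same for $G_\theta-G^{(\ell)}$. Absorb these two terms into $M$ and $\ell M_3$. □

**Proof of Theorem 5.1.** We split $G$ into a part covered by Theorem 4.3 and a part that is negligible at the density points of $D$.

Define $\Phi(y)\in L^2(0,1)$ by $\Phi(y)(t)=\int_0^tQ'G_y\,du$. We claim that $\Phi$ is Lipschitz on $D$. It is bounded there, so it is enough to consider $\theta,\theta'\in D$ with $\ell=2|\theta-\theta'|\le\ell_0$. Subtract the two representations (5.2), and average smoothly over the common range of $y$. This gives $G_\theta-G_{\theta'}=m'+m_0$ on $I$, with norms $O(\ell)$. Let $\gamma$ be a Lipschitz function with compact support in $I$, equal to $Q'$ on the support of $J$. Then

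$$Q'(G_\theta-G_{\theta'})=(\gamma m)'-\gamma'm+\gamma m_0 ,$$

and integration in $t$ proves the claim.

Take a Whitney partition of unity $\{\chi_\Lambda\}$ on $\mathbb R\setminus D$ [15, Chapter VI]. The open intervals $\Lambda$ have bounded overlap, and $|\Lambda|$ is comparable to $\operatorname{dist}(\Lambda,D)$. Each $\chi_\Lambda$ is supported in $\Lambda$, with $|\chi_\Lambda'|\le C/|\Lambda|$. Let $\theta_\Lambda\in D$ be a point nearest to $\Lambda$, and put $\ell_\Lambda=|\Lambda|+\operatorname{dist}(\Lambda,D)$. Write $G=G^{1}+G^{2}$, where

$$G^{2}_y=\sum_\Lambda\chi_\Lambda(y)\,(G_y-G_{\theta_\Lambda}).$$

Then $G^{1}_y=G_y$ on $D$, and $G^{1}_y=\sum\chi_\Lambda(y)G_{\theta_\Lambda}$ elsewhere. So $\|G^{1}_y\|$ is bounded. The map $\Phi$ formed from $G^{1}$ is the Whitney extension of $\Phi|_D$, and it is therefore Lipschitz on $\mathbb R$. Its derivative, after centering, is a solution $K$ of (1.1) for $G^{1}$, with $\|K_y\|$ bounded. Theorem 4.3 with $r=2$ shows that $T_N[G^{1}]$ satisfies (b) at almost every $\theta\in D$.

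It remains to show that $N\,E_\theta T_N[G^{2}]^2\to0$ at each density point $\theta$ of $D$. The sum of the terms with $\ell_\Lambda>\ell_0$ vanishes for $y$ in a fixed neighborhood of $\theta$. By Lemma 2.1, (C2) and (5.1), its contribution is $O(e^{-c\sqrt N})$.

For each remaining $\Lambda$, apply Lemma 5.1 at $\theta_\Lambda$ with $\ell=\ell_\Lambda$. Multiply by $\chi=\chi_j(t)\chi_\Lambda(y)$, where $B_j$ is one of the finitely many blocks meeting the support of $J$. The result again satisfies (5.2) and (5.3), with the four functions

$$\chi M,\quad\chi M_1,\quad\chi M_2,\quad\chi M_3-(M/\ell+\ell M_1)\partial_t\chi-\ell M_2\partial_y\chi .$$

These are supported in $B_j\times\Lambda$. By bounded overlap the representations can be summed over $\Lambda$ in $L^2$.

Apply Lemma 2.3 to the sum. With $h=N^{-1/2}$, conversion from (5.2) to (2.5) multiplies each function by at most $C(1+\ell_\Lambda/h)^2$. The resulting bound is

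$$C\sum_\Lambda\Big(1+\frac{\ell_\Lambda}h\Big)^4\,\frac{\ell_\Lambda}h\,e^{-c\operatorname{dist}(\theta,\Lambda)/h}\le C\int_{\mathbb R\setminus D}h^{-1}e^{-c'|y-\theta|/h}\,dy .$$

Here we used $\ell_\Lambda\le C|\Lambda|\le C\operatorname{dist}(\theta,\Lambda)$. The last integral tends to 0 at a density point of $D$. □

**Remark.** The proof identifies $K_\theta$, up to centering, as the approximate derivative of $\Phi$ at $\theta$. Since (b) is a linear expansion, any finite number of statistics satisfying it are jointly asymptotically normal.

**6. Lower moments do not suffice.**

**Theorem 6.1.** *Let $F$ be uniform on $(0,1)$. There are bounded continuous $J$ and $g$, with $J=0$ outside $[\frac12,\frac34]$, and a set $\Theta$ of positive measure, with the following property. For each $\theta\in\Theta$, the sequence $N^{1/2}(T_N-ET_N)$ is bounded in $L^p$ for every $p<2$, and it has a non-degenerate, non-normal limit law along a subsequence.*

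**Proof.** We construct terms $P_k$, each non-normal at one sample size $N_k$ and rarely non-zero at much larger sample sizes. We then realize their sum, up to a small error, as a product.

Let $d=d_k=2^{-k-k_0}$, with $k_0$ so large that $d_k^{1/4}\le1/(32k^2)$ for all $k\ge1$. Fix a smooth $\rho\not\equiv0$ supported in $(0,1)$. Let $a=a_k$ be smooth, of period 1, and supported within distance $d$ of $\mathbb Z$, with $\int_0^1a^2=1$. Define

$$\Pi(v,x)=\lambda\rho(v)a(x)\cos2\pi(\lambda x+\lambda^2v),\qquad P_k(t,y)=\frac\epsilon d\,\Pi\Big(\frac{t-1/2}d,\frac yL\Big),$$

where $\epsilon=\epsilon_k=N_k^{-1/2}$ and $L=L_k=\epsilon\sqrt d$. At stage $k$ we choose a large integer $\lambda$, and afterwards a large integer $N_k$. In particular, with $\epsilon_0=1$, we require that $\epsilon_k$ and $\sup|P_k|$ be at most $d_k\epsilon_{k-1}$. The set

$$\Theta=\{\theta\in[0,1]:\operatorname{dist}(\theta/L_k,\mathbb Z)\ge1/(8k^2)\text{ for all }k\}$$

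has positive measure. Fix $\theta\in\Theta$ and $1\le p<2$. Put $\gamma=1/p-1/2$, $h=N^{-1/2}$ and $Y_{Nk}=N^{1/2}(T_N[P_k]-ET_N[P_k])$.

*Step 1: moments.* Integration by parts in $v$ shows that, for large $\lambda$,

$$\Big|\int_0^t\partial_yP_k\,du\Big|\le d^{-1/2}|\rho(v)a(y/L)|+1,\qquad v=(t-\tfrac12)/d.$$

Consider the image of the measure $e^{-c|y|}dy$ under $y\mapsto(\theta+hy)/L$ modulo 1. If $h\ge L$, its density is at most $C$. If $h<L$, its density is at most $Ck^2$ within distance $1/(16k^2)$ of $\mathbb Z$. By Theorem 3.1, $EY_{Nk}^2\le C$ in the first case and $EY_{Nk}^2\le Ck^2$ in the second.

Let $h\le\epsilon$. By Doob's inequality and the density comparison in Lemma 2.3, the oscillation of $R_N$ on $[\frac12,\frac12+d]$ has mean at most $Ch\sqrt d=CLh/\epsilon$. For any $\eta>0$, $T_N[P_k]$ vanishes unless this oscillation exceeds $\eta L$, or $(\theta+R_N(\frac12))/L$ lies within $d+\eta$ of $\mathbb Z$. Take $\eta=(h/\epsilon)^{1/2}$ if $h\ge L$, and $\eta=d^{1/4}$ otherwise. By Lemma 2.1, $P(T_N[P_k]\ne0)$ is at most $C(h/\epsilon)^{1/2}$ or $Ck^2d^{1/4}$, respectively.

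Every rv $Y$ with finite variance satisfies $\|Y-EY\|_p\le C\,P(Y\ne0)^\gamma(\operatorname{Var}Y)^{1/2}$. Therefore

$$\|Y_{Nk}\|_p\le\begin{cases}C(h/\epsilon_k)^{\gamma/2}+Ck(k^2d_k^{1/4})^\gamma,&h\le\epsilon_k,\\ C,&\epsilon_k<h<\epsilon_{k-1},\\ 2d_k,&h\ge\epsilon_{k-1}.\end{cases}$$

Hence $\sum_k\|Y_{Nk}\|_p$ is bounded in $N$. For fixed $k$, $\|Y_{Nk}\|_p\to0$ as $N\to\infty$, because $P_k$ vanishes near $y=\theta$. It follows that $\sum_{l\ne k}\|Y_{N_k,l}\|_p\to0$ as $k\to\infty$.

*Step 2: non-normality.* Let $U_0$ be a Brownian bridge. Let $N_k\to\infty$ with $d$ and $\lambda$ fixed. By weak convergence of the uniform quantile process, the law of $N_k^{1/2}T_{N_k}[P_k]$ is approximated, uniformly in $\theta$, by that of

$$\int_0^1\Pi(v,x_v)\,dv,\qquad x_v=\theta/L+d^{-1/2}U_0(\tfrac12+vd).$$

Here $dx_v=dW_v+b_v\,dv$, where $W$ is a Brownian motion and $b$ is continuous. Put $\mathcal E_v=\exp2\pi i(\lambda x_v+\lambda^2v)$ and $z=2\pi i/(2\pi i-2\pi^2)$. Itô's formula for $\lambda^{-1}\rho(v)a(x_v)\mathcal E_v$ gives

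$$\int\Pi\,dv=Y^0-\operatorname{Re}\Big(z\int\rho\,(a'+ab)\,\mathcal E\,dv\Big)+O_p(1/\lambda),\qquad Y^0=-\int\rho\,a\operatorname{Re}(z\mathcal E)\,dW .$$

Over any fixed interval, the integrals of $\mathcal E$ and $\mathcal E^2$ tend to 0 in $L^2$ as $\lambda\to\infty$, by the form of the Gaussian characteristic function. Approximation by step functions then has two consequences, both uniform in $\theta/L$. The middle term above tends to 0 in probability. Also $E(Y^0)^2=\frac12|z|^2E\int\rho^2a^2(x_v)\,dv+o(1)$.

Modulo 1, the density of $x_v$ is bounded below, and that of $(x_v,x_{v'})$ is at most $C|v-v'|^{-1/2}$. The path $x$ avoids the support of $a$ with probability at least $c$. With Burkholder's inequality we obtain, for large $\lambda$,

$$EY^0=0,\qquad E(Y^0)^2\ge c,\qquad E(Y^0)^4\le C,\qquad P(Y^0=0)\ge c,$$

where the constants do not depend on $k$. The laws with these properties form a compact set containing no normal or degenerate law. So $\lambda$ and $N_k$ can be chosen to keep the law of $Y_{N_k,k}$ at Prokhorov distance at least $\delta_0$ from all normal and degenerate laws, with $\delta_0>0$ independent of $k$.

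*Step 3: product form.* Let $\mathcal D$ be a Dirichlet kernel of period 1, whose order is chosen after $\lambda$ and before $N_k$. Put

$$J_k(t)=\epsilon^{-1/2}P_k(t,-t),\qquad g_k(x)=\epsilon^{1/2}\mathcal D(x/L).$$

Both are uniformly $O(\epsilon^{1/2})$ as $\epsilon\to0$. So $J=\sum J_k$ and $g=\sum g_k$ converge uniformly if $N_k$ grows fast enough. With $u=t/L$ and $x=y/L$,

$$J_k(t)g_k(t+y)=(\epsilon/d)\,\Pi(v,-u)\,\mathcal D(u+x).$$

Measure an error term $A(t,y)$ by $\sup|A|+\sup|\int_0^t\partial_yA|$. There are three kinds of error.

- The mean in $u$ of the last display is $(\epsilon/d)(\Pi*\mathcal D)(v,x)$. Its difference from $P_k$ is arbitrarily small, uniformly in $\epsilon\le1$, when the order of $\mathcal D$ is large.
- The rest of the display has mean zero in $u$. Integration by parts in $t$ shows that it is $O(\epsilon)$.
- For $l<k$, the cross terms $J_k(t)g_l(t+y)$ and $J_l(t)g_k(t+y)$ are $O(\epsilon_k^{1/2})$. For the second we again integrate by parts.

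So for any $\delta>0$ we can arrange that $G=\sum P_k+G^*$, with $G^*$ of size at most $\delta$. By Theorem 3.1, $N\operatorname{Var}T_N[G^*]\le C\delta^2$. Step 1 now gives the moment bounds. If $\delta$ is small relative to $\delta_0$, Steps 1 and 2 show that no limit law along $\{N_k\}$ is normal or degenerate. □

**7. Fractional smoothness.** Theorem 4.3 reduces asymptotic normality to a calculation of $\sigma^2$. We illustrate this with a location-scale family, $X_{Ni}=\theta+bQ(\xi_{Ni})$. Let $H^\alpha$ denote the $L^2$ Sobolev space on the line.

**Corollary 7.1.** *Suppose that (C1) holds and that $J$ vanishes near 0 and 1. Let $J\in H^\alpha$ and $g\in H^\beta$, where $\alpha,\beta\ge0$ and $\alpha+\beta\ge\frac12$. Then (4.2) holds for almost every $(\theta,b)\in\mathbb R\times(0,\infty)$.*

**Proof.** We may take $\alpha+\beta=\frac12$. Condition (C2) holds with $r=0$. The function $j=J\circ F$ lies in $H^\alpha$ and has compact support. Apart from centering, (1.1) is solved by the function $K(F(x),\theta)$ whose Fourier transform in $\theta$ is

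$$ib\eta\,\hat g(\eta)\int_{-\infty}^xj(v)e^{ib\eta v}dv .$$

The $L^2(dF)$ norm of the last integral is at most a constant times the $H^{-1}$ norm of its integrand. Hence

$$\int\sigma^2(\theta,b)\,d\theta\le Cb^2\iint|\hat g(\eta)|^2|\hat j(\omega)|^2\frac{\eta^2}{1+(\omega+b\eta)^2}\,d\omega\,d\eta .$$

Integrate the fraction over $b\in[b_0,b_1]$, where $b_0>0$. The result is at most $\pi|\eta|$, and it is bounded when $b_0|\eta|\ge2|\omega|$. It is therefore at most

$$C\min(|\eta|,1+|\omega|)\le C(1+|\omega|)^{2\alpha}(1+|\eta|)^{2\beta}.$$

So $\int\sigma^2d\theta<\infty$ for almost every $b$, and Theorem 4.3 applies. □

For example, $J$ and $g$ may be any compactly supported Hölder functions of exponent greater than $\frac14$, even if both are nowhere differentiable.

**8. Comparison with other results.** Chernoff, Gastwirth and Johns [5] and Shorack [13] admit general weights and require a smooth $g$. In [13] the smoothness serves to dominate a difference quotient in $L^1$ of the total variation of the weights. Lemma 2.3 replaces that step and retains the cancellation which it discards. Stigler [18] and Boos [3] put the regularity on $J$ instead, and Shorack [14] gives theorems of both kinds.

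The closest result to Section 4 is that of Mason and Shorack [12]. For regularly varying scores, subject to some further regularity, they prove that normality with $N^{1/2}$ norming is equivalent to $0<\sigma^2<\infty$. Kaji [11] treats L-statistics through integrable quantile processes. Beare and Kaji [2] characterize convergence of the quantile process in $L^1(0,1)$ and show that it forces local absolute continuity, so that approach cannot reach the functions treated here. Dudley and Norvaiša [6] study differentiability of statistical functionals under $p$-variation conditions. We know of no earlier theorem that deduces normality of $T_N$ from the order of its variance without regularity of $J$ or $g$.

Several of the tools are borrowed. Combining a variance inequality with approximation is Hájek's method for rank statistics [9], and the extra condition for centering parallels Hoeffding's [10]. Lemma 2.2 is a random walk counterpart of the Brownian estimates of Föllmer, Protter and Shiryayev [8] and Eisenbaum [7]. For Fourier bounds on occupation functionals see Altmeyer [1]. The summation of maximal functions in Theorem 4.3 follows Stein and Weiss [16]. Theorem 5.1 is an analogue of Stepanov's differentiability theorem, and the splitting $G=G^1+G^2$ follows Calderón and Zygmund [4].

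Our results do not contain all the earlier ones. At a specified $\theta$ one must still check a condition such as that of Theorem 4.1. We have not treated point masses in the weights, or normings other than $N^{1/2}$. Theorem 5.1, unlike the theorems of Section 4, is proved only for scores that vanish near 0 and 1.
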